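# $n$-fold Integer Programming with Large Coefficients and Convex Linking

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-fold integer program consists of many small programs, each with $s$ equations, tied together by $r$ linking equations. Altmanová, Knop, and Koutecký solved such programs with a parameter factor $(rs\Delta)^{O(r^2s+rs^2)}$, where $\Delta$ bounds all coefficients, and with a nearly quadratic dependence on the dimension. Later work made this dependence nearly linear. If the linking equations may have large coefficients, however, the best known parameter factor is doubly exponential.

We show that the linking equations can be replaced by an arbitrary convex function of their left-hand sides, with the same singly exponential factor and in nearly linear time. Consequently, an $n$-fold program with $t$ variables per brick and an *arbitrary* linking block can be solved with parameter factor $(ts\Delta)^{O(t^2s+ts^2)}$, where $\Delta$ bounds only the diagonal block. This improves a bound of Ligthart by one exponential. It also answers the convex case of a question of Dadush, Léonard, Rohwedder, and Verschae.

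Earlier algorithms guess residues modulo a number which makes a value function convex, and such a number is doubly exponential. We prove that a singly exponential modulus already makes cutting planes valid, although the function is still not convex on the residue classes.

## 1 Introduction

Our subject is the integer program

$$\min\{f(\mathbf x)\mid A\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf x\in\mathbb Z^n\}\tag{IP}$$

with integer data, finite bounds, and a separable convex objective $f$. Linear objectives are the main special case. The problem is NP-hard, but it becomes tractable when $A$ is an *$N$-fold matrix*

$$A=E^{(N)}=\begin{pmatrix}E_1&E_1&\cdots&E_1\\E_2&0&\cdots&0\\0&E_2&\cdots&0\\\vdots&\vdots&\ddots&\vdots\\0&0&\cdots&E_2\end{pmatrix}$$

with small blocks $E_1\in\mathbb Z^{r\times t}$ and $E_2\in\mathbb Z^{s\times t}$. Then $n=Nt$, and $\mathbf x$ splits into *bricks* $\mathbf x^1,\dots,\mathbf x^N\in\mathbb Z^t$. We split $\mathbf b=(\mathbf b^0,\mathbf b^1,\dots,\mathbf b^N)$ accordingly and call the first $r$ rows the *linking equations*. In a *non-uniform* program, brick $i$ has its own blocks $E_1^i$ and $E_2^i$.

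Unless stated otherwise, $\Delta\ge2$ is an integer bound on the absolute values of all entries of the blocks. We put $U=2+\|\mathbf u-\mathbf l\|_\infty$. Altmanová, Knop, and Koutecký proved the following.

**Proposition 1** ([1]). *For a linear objective, (IP) with $A=E^{(N)}$ is solvable in time $(rs\Delta)^{O(r^2s+rs^2)}\,n^2\log n\log M$, where $M$ is the optimality gap of an initial solution.*

(The base is written as $\Delta$ in [1]. The Graver bound in their proof has base $rs\Delta$, which we keep throughout.) The dependence on $n$ has since become nearly linear, also for nonlinear objectives.

**Proposition 2** ([14], in the form used in the proof of [19, Theorem 2]). *Given a feasible solution, a possibly non-uniform $N$-fold program with a separable convex objective is solvable in time $(rs\Delta)^{O(r^2s+rs^2)}\,n\log n\log U$.*

Both algorithms rely on the Graver basis of $A$ having short elements. One large entry of $E_1$ can destroy this property, as happens with a budget constraint whose prices are written in binary.

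Cslovjecsek et al. [6] discovered that the problem remains fixed-parameter tractable when $\Delta$ bounds only $E_2$, provided that $t$ is a parameter. The best bound in this setting is due to Ligthart [22, Theorem 3]:

$$2^{O((t+s)\Delta)^{t(t+s)}}\cdot r\,N\log^{O(1)}N\cdot\log^{O(1)}U.\tag{1}$$

Thus large coefficients in $E_1$ have so far cost a second exponential.

### 1.1 Our Contributions

We remove this exponential by solving a more general problem. Let $\varphi\colon\mathbb R^r\to\mathbb R\cup\{+\infty\}$ be convex, not necessarily separable, and consider

$$\min\Big\{f(\mathbf x)+\varphi\Big(\sum_{i=1}^N E_1^i\mathbf x^i\Big)\ \Big|\ E_2^i\mathbf x^i=\mathbf b^i\ \ \forall i,\ \ \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf x\in\mathbb Z^n\Big\}.\tag{CIP}$$

The *indicator* of a set is $0$ on the set and $+\infty$ elsewhere. Ordinary $N$-fold programming is the case where $\varphi$ is the indicator of $\{\mathbf b^0\}$.

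We access $f$ through its values, and $\varphi$ through values, subgradients, and separating hyperplanes. Below, $L$ bounds the encoding length of a single number in the input or in an oracle answer. Section 2 gives the details.

**Theorem 3.** *Problem (CIP) can be solved deterministically in time*

$$(rs\Delta)^{O(r^2s+rs^2)}\cdot\big(n\log n\log^2(nU)+L^{O(1)}\big).$$

So the parameter factor of Proposition 1 suffices for arbitrary convex costs and constraints on the linking sums. In particular, it suffices for linear equations with coefficients of any size, which gives the next result.

**Theorem 4.** *Let $A=E^{(N)}$, and let $\Delta$ bound the entries of $E_2$ and of all but $k$ columns of $E_1$. Put $d=\min\{t,\,r+k\}$. Then (IP) can be solved deterministically in time*

$$(ds\Delta)^{O(d^2s+ds^2)}\cdot\big(n\log n\log^2(nU)+(rL)^{O(1)}\big).$$

For $k=0$ we recover the parameter factor of Proposition 1, and $O(r)$ arbitrary columns affect only the constant in the exponent. For $k=t$ there is no assumption on $E_1$ at all. If the blocks have order $m$, the factor $2^{(m\Delta)^{O(m^2)}}$ in (1) becomes $(m\Delta)^{O(m^3)}$. In particular, for fixed block dimensions the dependence on $\Delta$ drops from exponential to polynomial.

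Dadush et al. [7] minimize $\mathbf w\mathbf x+\varphi(C\mathbf x)$ over the integer points of a box, for $C\in\{-\Delta,\dots,\Delta\}^{r\times n}$, in time $n^r(r\Delta)^{O(r^2)}$ times a polynomial. They ask whether the factor $n^r$ can be removed, at least for convex $\varphi$. For convex $\varphi$ and finite bounds, it can.

**Corollary 5.** *For such $C$ and convex $\varphi$, the function $f(\mathbf x)+\varphi(C\mathbf x)$ can be minimized over the integer points of $[\mathbf l,\mathbf u]$ in time $(r\Delta)^{O(r^2)}\big(n\log n\log^2(nU)+L^{O(1)}\big)$.*

Our algorithm is a cutting plane method in the $r$-dimensional space of linking sums. It cuts with subgradients of a convex relaxation. Such a cut may well discard the integer optimum. The main lemma (Lemma 13) shows that it never does when the query point is congruent to the optimum modulo $q$, where $q=(rs\Delta)^{O(rs)}$. The modulus needs no divisibility properties; it only has to be large enough. We therefore run the method once on each residue class.

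Two limitations should be stated. First, we do not lower the exponent for programs whose entries are all small and whose linking constraints are equations. Second, we evaluate $f$, whereas [22] only compares its values. This makes no difference for linear or explicitly given objectives.

### 1.2 Related Work

Hemmecke, Onn, and Romanchuk [13] gave the first fixed-parameter algorithm for $N$-fold programs. The exponential dependence on $t$ was removed in [8, 18]. For linear objectives, nearly linear algorithms appear in [5, 16]; that of Jansen et al. [16] has parameter factor $(rs\Delta)^{O(r^2s+s^2)}$. All these results bound the entries of both blocks.

Some restriction on large entries is necessary unless $\mathsf P=\mathsf{NP}$. With $N=1$ and $E_2=0$, Theorem 4 contains Subset Sum, so its bound cannot be polynomial in $d$. Chen, Chen, and Zhang [3] show NP-hardness for blocks of constant size when the entries of $E_2$ may be large too. They also solve the special case $E_2=(1,\dots,1)$ with parameter factor $t^{O(t)}$, which is better than our bound for that matrix. Convex functions of a few linear forms, without local equations, are studied in [7, 15].

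The closest work is that of Ligthart [22], which builds on [6, 9] and led to fixed-parameter algorithms for 4-block programs [17, 19]. It shows that value functions are convex on the residue classes of a suitable modulus. That framework also handles convex linking, again in doubly exponential time. As noted in [22], the modulus must be $2^{\Omega(\Delta^r)}$ already for $r$ equations and no blocks.

We take the guessing of residues from [6], and the penalized value function from [22]. The combination of the Steinitz lemma with the pigeonhole principle comes from Eisenbrand and Weismantel [10]. Ligthart [22, Lemma 9] also uses a Steinitz argument to find partial sums lying exactly on a line. He then merges them into parts of equal length, which costs a least common multiple. Our new point is that a single partial sum, of unknown length, certifies a cutting plane.

The search in Section 4.1 is a variant of Lenstra's algorithm [21] with Babai's rounding [2]. Cutting planes at integer query points were used before, for instance in [23].

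## 2 Preliminaries

Vectors are bold, $\mathbf a\mathbf v$ is the inner product, and $\le_{\rm lex}$ is the lexicographic order. We assume $r,s\ge1$ and $n\ge2$. To *solve* a program is to return a minimizer or to report that no feasible point has finite value. Running times count arithmetic operations and oracle calls.

For an instance of (CIP), let $C=(E_1^1\ \cdots\ E_1^N)$, and let $B$ be the block-diagonal matrix with blocks $E_2^i$. Put

$$X=\{\mathbf x\in\mathbb Z^n\mid E_2^i\mathbf x^i=\mathbf b^i\ \ \forall i,\ \ \mathbf l\le\mathbf x\le\mathbf u\}.$$

With $\rho=n\Delta U$, every vector $C\mathbf x$ with $\mathbf x\in X$ lies in the box

$$\Omega=\{\mathbf v\in\mathbb R^r\mid\|\mathbf v-C\mathbf l\|_\infty\le\rho\}.$$

**Oracles.** The oracle for $f$ returns its rational value at an integer point of $[\mathbf l,\mathbf u]$. The oracle for $\varphi$ takes a point $\mathbf v\in\Omega\cap\mathbb Z^r$ and answers with rational data as follows.

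- If $\varphi(\mathbf v)<\infty$, it returns $\varphi(\mathbf v)$ and a subgradient $\boldsymbol\gamma$, so that $\varphi(\mathbf y)\ge\varphi(\mathbf v)+\boldsymbol\gamma(\mathbf y-\mathbf v)$ for all $\mathbf y$.
- Otherwise it returns a *separating vector* $\mathbf a$, so that $\mathbf a\mathbf y<\mathbf a\mathbf v$ whenever $\varphi(\mathbf y)<\infty$.

We are given an integer $L\ge\log\rho$ bounding the encoding length of each number in the input and in these answers.

### 2.1 Graver bases and the Steinitz lemma

Write $\mathbf y\sqsubseteq\mathbf x$ if each $y_j$ lies between $0$ and $x_j$. The *Graver basis* $\mathcal G(B)$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in the kernel of $B$.

**Proposition 6** ([24] and [8]). *Each integer vector $\mathbf x$ in the kernel of an integer matrix $B$ is a sum of vectors $\mathbf g\in\mathcal G(B)$ with $\mathbf g\sqsubseteq\mathbf x$, repetitions allowed. For a matrix with $s$ rows and entries bounded by $\Delta$, each Graver element has $\ell_1$-norm at most $(2s\Delta+1)^s$.*

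**Proposition 7** (Steinitz lemma [11]). *In any norm on $\mathbb R^r$, vectors of norm at most $1$ which sum to zero can be ordered so that every prefix sum has norm at most $r$.*

We use this through a standard consequence.

**Lemma 8** (Following a segment). *Let $\mathbf d_1,\dots,\mathbf d_k\in\mathbb Z^r$ have $\ell_\infty$-norm at most $\kappa$ and sum $\mathbf d$. They can be ordered so that the prefix sums $\boldsymbol\sigma(\tau)=\sum_{j\le\lfloor\tau k\rfloor}\mathbf d_j$ satisfy*

$$\|\boldsymbol\sigma(\tau)-\tau\mathbf d\|_\infty\le3r\kappa\qquad\text{for all }\tau\in[0,1].$$

*Proof.* The case $k=0$ is trivial. Otherwise the vectors $\mathbf d_j-\mathbf d/k$ have norm at most $2\kappa$ and sum to zero. By Proposition 7, in a suitable order $\boldsymbol\sigma(\tau)$ is within $2r\kappa$ of $\lfloor\tau k\rfloor\mathbf d/k$. This point is within $\|\mathbf d\|_\infty/k\le\kappa$ of $\tau\mathbf d$. ∎

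## 3 Cuts on Residue Classes

We first isolate the one property of $N$-fold programs that we need (Definition 9 and Lemma 10). We then compute supporting affine functions from local information (Lemma 12) and prove that they give valid cuts on the residue class of the optimum (Lemma 13).

**Definition 9** (Exchange property). Let $\kappa$ be a positive integer. A function $F\colon\mathbb Z^r\to\mathbb R$ has the *$\kappa$-exchange property* if the following holds for all $\mathbf v,\mathbf v'\in\mathbb Z^r$. There are $\mathbf d_1,\dots,\mathbf d_k\in\mathbb Z^r$ of $\ell_\infty$-norm at most $\kappa$, with sum $\mathbf v'-\mathbf v$, such that every subsum $\mathbf d=\sum_{j\in I}\mathbf d_j$ satisfies

$$F(\mathbf v+\mathbf d)+F(\mathbf v'-\mathbf d)\le F(\mathbf v)+F(\mathbf v').\tag{2}$$

Adding an affine function to $F$ preserves this property.

**Lemma 10** (Value functions). *Let $X\ne\emptyset$ and $\alpha\ge0$. The function*

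$$F(\mathbf v)=\min\{f(\mathbf x)+\alpha\|\mathbf v-C\mathbf x\|_1\mid\mathbf x\in X\}\tag{3}$$

*has the $\kappa$-exchange property for $\kappa=\Delta(2s\Delta+1)^s$.*

*Proof.* Let $\mathbf x$ and $\mathbf x'$ attain $F(\mathbf v)$ and $F(\mathbf v')$. Put $\mathbf e=\mathbf v-C\mathbf x$ and $\mathbf e'=\mathbf v'-C\mathbf x'$. Decompose $\mathbf x'-\mathbf x$ into elements of $\mathcal G(B)$ by Proposition 6, and decompose $\mathbf e'-\mathbf e$ into signed unit vectors. This gives

$$(\mathbf x',\mathbf e')-(\mathbf x,\mathbf e)=\sum_{j=1}^k(\mathbf g_j,\mathbf e_j),$$

where all summands lie in one orthant, and each is either a Graver element paired with zero, or zero paired with a signed unit vector.

Let $\mathbf d_j=C\mathbf g_j+\mathbf e_j$. These vectors sum to $\mathbf v'-\mathbf v$. Since $B$ is block-diagonal, each of its Graver elements is a Graver element of one block, padded with zeros. Hence $\|\mathbf d_j\|_\infty\le\kappa$.

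Now add a subsum of the pairs $(\mathbf g_j,\mathbf e_j)$ to $(\mathbf x,\mathbf e)$, and subtract it from $(\mathbf x',\mathbf e')$. Both new points lie coordinatewise between the old ones and satisfy the local equations. So their first components belong to $X$.

For a univariate convex $\psi$ and any $\delta$ between $0$ and $a'-a$,

$$\psi(a+\delta)+\psi(a'-\delta)\le\psi(a)+\psi(a').$$

Apply this to each coordinate of the separable convex function $f(\mathbf x)+\alpha\|\mathbf e\|_1$. The two new points then have total cost at most $F(\mathbf v)+F(\mathbf v')$. Their images under $(\mathbf x,\mathbf e)\mapsto C\mathbf x+\mathbf e$ are $\mathbf v+\mathbf d$ and $\mathbf v'-\mathbf d$, where $\mathbf d$ is the corresponding subsum of the $\mathbf d_j$. This proves (2). ∎

For the rest of the section, $F$ is any function with the $\kappa$-exchange property, and

$$R=12r^2\kappa,\qquad q=(30r^2\kappa+1)^r.$$

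**Definition 11** (Price). A vector $\mathbf p\in\mathbb R^r$ is a *price at* $\mathbf v\in\mathbb Z^r$ if the function $\mathbf y\mapsto F(\mathbf y)-\mathbf p\mathbf y$ attains its minimum over $\mathbb Z^r$ at a point within Euclidean distance $R$ of $\mathbf v$.

**Lemma 12** (Prices are local). *Let $\mathbf v\in\mathbb Z^r$. The linear program*

$$\max\{\mu\mid F(\mathbf y)\ge\mu+\mathbf p(\mathbf y-\mathbf v)\ \text{ for all }\mathbf y\in\mathbb Z^r\text{ with }\|\mathbf y-\mathbf v\|_2\le R\}\tag{4}$$

*in the variables $(\mu,\mathbf p)$ has an optimal solution. In every optimal solution, $\mathbf p$ is a price at $\mathbf v$.*

*Proof.* Translate so that $\mathbf v=\mathbf 0$. The program is feasible, and it is bounded because $\mu\le F(\mathbf 0)$. Fix an optimal solution and put $H(\mathbf y)=F(\mathbf y)-\mu-\mathbf p\mathbf y$. Let $Y$ be the set of integer points with $\|\mathbf y\|_2\le R$ and $H(\mathbf y)=0$.

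An optimal dual solution is a probability distribution with mean $\mathbf 0$. By complementary slackness it is supported on $Y$, so $\mathbf 0\in\operatorname{conv}Y$. In particular $Y\neq\emptyset$, and it remains to show that $H\ge0$ on all of $\mathbb Z^r$.

Suppose not, and choose $\mathbf y$ of least Euclidean norm with $H(\mathbf y)<0$. Then $\|\mathbf y\|_2>R$. As $\mathbf 0\in\operatorname{conv}Y$, some $\mathbf y'\in Y$ satisfies $\mathbf y\mathbf y'\le0$. Therefore

$$\Big\|\frac{\mathbf y+\mathbf y'}2\Big\|_2^2\le\frac{\|\mathbf y\|_2^2+\|\mathbf y'\|_2^2}4\le\frac{\|\mathbf y\|_2^2}2 .$$

Apply Definition 9 to $H$ and the pair $\mathbf y,\mathbf y'$, and then Lemma 8 with $\tau=1/2$. We obtain a subsum $\mathbf d$ such that both $\mathbf y+\mathbf d$ and $\mathbf y'-\mathbf d$ are within Euclidean distance $3r^{3/2}\kappa\le R/4$ of $(\mathbf y+\mathbf y')/2$.

Both points thus have norm at most $(1/\sqrt2+1/4)\|\mathbf y\|_2<\|\mathbf y\|_2$, so $H$ is nonnegative at both. But (2) gives

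$$H(\mathbf y+\mathbf d)+H(\mathbf y'-\mathbf d)\le H(\mathbf y)+H(\mathbf y')<0,$$

a contradiction. ∎

Put $h=F+\varphi$. For $\mathbf v\in\Omega\cap\mathbb Z^r$, define the *cut* $\mathbf a(\mathbf v)$ as follows.

- If $\varphi(\mathbf v)=\infty$, it is the separating vector returned by the oracle.
- Otherwise it is $\mathbf p+\boldsymbol\gamma$, where $\mathbf p$ is a price at $\mathbf v$ and $\boldsymbol\gamma$ is the subgradient returned by the oracle.

**Lemma 13** (Valid cuts). *Suppose that $h$ is finite somewhere on $\Omega\cap\mathbb Z^r$, and let $\mathbf v^*$ be its lexicographically smallest minimizer on this set. Let $\mathbf v\in\Omega\cap\mathbb Z^r$ satisfy $\mathbf v\equiv\mathbf v^*\pmod q$, and put $\mathbf a=\mathbf a(\mathbf v)$. Then*

$$(\mathbf a\mathbf v^*,\mathbf v^*)\le_{\rm lex}(\mathbf a\mathbf v,\mathbf v).$$

*Proof.* If $\varphi(\mathbf v)=\infty$, then $\mathbf a\mathbf v^*<\mathbf a\mathbf v$ and we are done. So let $\mathbf a=\mathbf p+\boldsymbol\gamma$, and write $\mathbf v=\mathbf v^*+q\mathbf z$ with $\mathbf z\in\mathbb Z^r$. Let $\mathbf y$ be a minimizer as in Definition 11, so $\|\mathbf y-\mathbf v\|_\infty\le R$.

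*A subsum parallel to $\mathbf z$.* Decompose $\mathbf y-\mathbf v^*$ as in Definition 9, and order the summands by Lemma 8. For $i=0,\dots,q$ we have

$$\frac iq(\mathbf y-\mathbf v^*)=i\mathbf z+\frac iq(\mathbf y-\mathbf v),$$

and hence

$$\|\boldsymbol\sigma(i/q)-i\mathbf z\|_\infty\le3r\kappa+R\le15r^2\kappa.$$

The $q+1$ vectors $\boldsymbol\sigma(i/q)-i\mathbf z$ are integral, and only $q$ integer vectors have $\ell_\infty$-norm at most $15r^2\kappa$. So two of them coincide, say for $i<i'$. With $j=i'-i$, the subsum $\boldsymbol\sigma(i'/q)-\boldsymbol\sigma(i/q)$ equals $j\mathbf z$, and $1\le j\le q$.

*The change of $F$.* By (2), and then by the choice of $\mathbf y$,

$$F(\mathbf v^*+j\mathbf z)-F(\mathbf v^*)\le F(\mathbf y)-F(\mathbf y-j\mathbf z)\le j\,\mathbf p\mathbf z.\tag{5}$$

*The change of $\varphi$.* The point $\mathbf v^*+j\mathbf z$ lies on the segment from $\mathbf v^*$ to $\mathbf v$, and in particular in $\Omega$. Convexity and the subgradient inequality give

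$$\varphi(\mathbf v^*+j\mathbf z)-\varphi(\mathbf v^*)\le\frac jq\big(\varphi(\mathbf v)-\varphi(\mathbf v^*)\big)\le j\,\boldsymbol\gamma\mathbf z.\tag{6}$$

Adding (5) and (6), we get

$$0\le h(\mathbf v^*+j\mathbf z)-h(\mathbf v^*)\le j\,\mathbf a\mathbf z.$$

Thus $\mathbf a\mathbf z\ge0$. If $\mathbf a\mathbf z=0$, then $\mathbf v^*+j\mathbf z$ is a minimizer too, and the choice of $\mathbf v^*$ forces $\mathbf 0\le_{\rm lex}\mathbf z$. Since $\mathbf v-\mathbf v^*=q\mathbf z$, the claim follows. ∎

**Remark 14.** The congruence is needed, and it does not make $F$ convex. Take $r=1$ and $\kappa\ge2$. Let $F(v)=v$ if $\kappa$ divides $v$, and $F(v)=v+\kappa$ otherwise. Steps of length $\kappa$ and one shorter step witness the exchange property. Let $\varphi$ be the indicator of $[1,\infty)$, and let $\Omega$ be a large interval. Then $v^*=\kappa$, but the cut at $v=1$ with $p=1$ and $\gamma=0$ asserts $v^*\le1$. Moreover $\kappa$ does not divide $q$, so $F$ is not convex on $v^*+q\mathbb Z$.

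## 4 The Algorithm

We first show how cuts as in Lemma 13 locate the optimum within its residue class. We then combine the pieces and prove the results of Section 1.1.

### 4.1 Searching One Residue Class

Lemma 13 does not say that $\mathbf v^*$ minimizes a known convex function. We therefore need a form of Lenstra's algorithm which uses nothing but cuts at integer points.

**Lemma 15** (Search by cuts). *Let $P\subset\mathbb R^r$ be a rational box with sides at most $2\rho$, where $\rho\ge2$. Suppose an oracle assigns a vector $\mathbf a(\mathbf z)\in\mathbb Q^r$ to every $\mathbf z\in P\cap\mathbb Z^r$. Let $\ell$ bound the encoding lengths of $\rho$, of $P$, and of these vectors.*

*There is an algorithm which makes $2^{O(r^2)}\log\rho$ queries, runs in time $2^{O(r^2)}\ell^{O(1)}$, and has the following property. If $\mathbf z^*\in P\cap\mathbb Z^r$ satisfies*

$$(\mathbf a(\mathbf z)\mathbf z^*,\mathbf z^*)\le_{\rm lex}(\mathbf a(\mathbf z)\mathbf z,\mathbf z)\qquad\text{for all }\mathbf z\in P\cap\mathbb Z^r,\tag{7}$$

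*then $\mathbf z^*$ is one of the queried points.*

*Proof.* We describe a recursive procedure on a rational affine subspace $S$ of dimension $k$, starting with $S=\mathbb R^r$. If $S$ has no integer point, return. If $k=0$, query the point of $S$ provided that it lies in $P$, and return.

Otherwise identify $S\cap\mathbb Z^r$ with $\mathbb Z^k$ using the Hermite normal form, and measure volume in these coordinates. Set $K=P\cap S$ and repeat the following steps.

1. If $K$ is empty, return. If $K$ has dimension less than $k$, find a hyperplane of $S$ containing it by linear programming, recurse on that hyperplane, and return.

2. Compute a center $\mathbf c$ and an ellipsoidal norm whose balls satisfy $\mathcal B(\mathbf c,1)\subseteq K\subseteq\mathcal B(\mathbf c,2k^2)$ [12, Theorem 4.6.1]. Compute an LLL-reduced basis of $\mathbb Z^k$ for this norm [20]. The lengths $\eta_1,\dots,\eta_k$ of its Gram–Schmidt vectors satisfy $\eta_i^2\le2^{k-i}\eta_k^2$.

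3. If $\eta_k^2>2^{-k}$, cover the lattice by hyperplanes parallel to the first $k-1$ basis vectors. Consecutive hyperplanes are at distance $\eta_k$, so at most $4k^22^{k/2}+1$ of them meet $K$. Recurse on each of these and return.

4. Otherwise $\sum_i\eta_i^2\le1$, so nearest-plane rounding [2] finds a lattice point within distance $1/2$ of any given point. Round $\mathbf c$ to such a point $\mathbf z\in K$ and query it. Take the list consisting of $\mathbf a(\mathbf z)$ followed by the $r$ unit vectors of $\mathbb R^r$. Let $\mathbf a'$ be its first member which is not constant on $S$. Add the inequality $\mathbf a'\mathbf y\le\mathbf a'\mathbf z$ to $K$.

*Correctness.* Suppose that $\mathbf z^*\in S$. In step 4, the functionals preceding $\mathbf a'$ agree on $\mathbf z$ and $\mathbf z^*$, so (7) gives $\mathbf a'\mathbf z^*\le\mathbf a'\mathbf z$. Thus $\mathbf z^*$ stays in $K$ and lies in one of the hyperplanes on which we recurse. By induction on $k$, it is queried.

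*Number of queries.* In step 4, the lattice translates of $K$ cover $S$, so $\operatorname{vol}K\ge1$. Also $\mathcal B(\mathbf z,1/2)\subseteq K$, so the cut removes at least a fraction $\frac12(4k^2)^{-k}$ of the volume.

The initial volume is at most $(2r\rho)^k$, because $P$ has diameter at most $2r\rho$ and every sublattice of $\mathbb Z^r$ has determinant at least $1$. Each call therefore makes $(2r)^{O(r)}\log\rho$ queries. The recursion has depth at most $r$ and branching $2^{O(r)}$, which gives the stated number. This count does not use (7).

*Size of the numbers.* All queries lie in $P$, and each call starts afresh from $P\cap S$. So if $S$ has encoding length $\ell'$, each inequality of $K$ has length $\lambda\le(2r)^{O(1)}(\ell+\ell')$.

The hyperplane in step 1 can be taken from one of these inequalities. In step 3, the polytope $K$ contains a Euclidean ball of radius $2^{-(2r)^{O(1)}\lambda}$ and lies in a ball of radius $2^{(2r)^{O(1)}\lambda}$ around the origin. It has width $2^{O(r)}$ along the primitive integer normal of the hyperplanes. Hence these hyperplanes have encoding length $(2r)^{O(1)}\lambda$.

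After $r$ levels, all these lengths are at most $(2r)^{O(r)}\ell$. Each step takes time polynomial in this length and in the number of inequalities, and the time bound follows. ∎

### 4.2 Searching All Residue Classes

> **Algorithm 1.** Minimizing $F+\varphi$ over $\Omega\cap\mathbb Z^r$.
>
> **Input:** oracles for $F$ and $\varphi$, the constant $\kappa$, and the box $\Omega$.
>
> 1. For each $\mathbf c\in\{0,\dots,q-1\}^r$, run the search of Lemma 15 on the box $\{\mathbf z\mid\mathbf c+q\mathbf z\in\Omega\}$.
> 2. To answer a query $\mathbf z$, put $\mathbf v=\mathbf c+q\mathbf z$ and record $F(\mathbf v)+\varphi(\mathbf v)$. Return the cut $\mathbf a(\mathbf v)$, taking the price from a basic optimal solution of (4).
> 3. Output a recorded point of least finite value, or report that there is none.

**Lemma 16** (Oracle bound). *Let $F$ be rational-valued with the $\kappa$-exchange property. Algorithm 1 minimizes $F+\varphi$ over $\Omega\cap\mathbb Z^r$ with $(2r\kappa)^{O(r^2)}\log\rho$ calls to the oracles for $F$ and $\varphi$. Its remaining work is $(2r\kappa)^{O(r^2)}\ell^{O(1)}$, where $\ell$ bounds the encoding lengths of $\Omega$ and of the oracle answers.*

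*Proof.* If $F+\varphi$ is nowhere finite on $\Omega\cap\mathbb Z^r$, the output is correct. Otherwise consider the run with $\mathbf c\equiv\mathbf v^*\pmod q$. By Lemma 13, the point $\mathbf z^*=(\mathbf v^*-\mathbf c)/q$ satisfies (7). So $\mathbf v^*$ is recorded, and the output is optimal.

There are $q^r=(2r\kappa)^{O(r^2)}$ runs, each with $2^{O(r^2)}\log\rho$ queries. A query takes one call for $\varphi$ and at most $(2R+1)^r$ evaluations of $F$. It also solves at most one linear program with that many constraints and $r+1$ variables. A basic solution has encoding length polynomial in $r$, $\ell$, and $\log\kappa$, so Lemma 15 gives the time bound. ∎

**Theorem 3** (restated). *Problem (CIP) can be solved deterministically in time $(rs\Delta)^{O(r^2s+rs^2)}\big(n\log n\log^2(nU)+L^{O(1)}\big)$.*

*Proof.* *An initial point.* Add an integer slack variable to each local equation. Starting from $\mathbf x=\mathbf l$, minimize the $\ell_1$-norm of the slacks by Proposition 2, with zero linking blocks. Each slack may be confined to distance $\rho$ from its initial value. This yields a point $\mathbf x_0\in X$ or shows that $X=\emptyset$, in which case we stop.

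*Reduction to $F+\varphi$.* Define $F$ by (3) with $\alpha=2^{L+3}$. If (CIP) has a solution $\mathbf x$ of finite value, then $C\mathbf x\in\Omega$ and

$$h(C\mathbf x)\le f(\mathbf x)+\varphi(C\mathbf x)\le2^{L+1}.$$

On the other hand, if $\mathbf v\in\Omega\cap\mathbb Z^r$ and $F(\mathbf v)$ is attained by some $\mathbf x$ with $C\mathbf x\ne\mathbf v$, then

$$h(\mathbf v)\ge\alpha-2^{L+1}>2^{L+1}.$$

So we minimize $h$ over $\Omega\cap\mathbb Z^r$. If the minimum exceeds $2^{L+1}$, then (CIP) has no solution of finite value. Otherwise let $\mathbf v$ be a minimizer and let $\mathbf x$ attain $F(\mathbf v)$. Then $C\mathbf x=\mathbf v$, and $\mathbf x$ is optimal for (CIP).

*Evaluating $F$.* The value $F(\mathbf v)$ is the minimum of $f(\mathbf x)+\alpha\|\mathbf e\|_1$ subject to

$$C\mathbf x+\mathbf e=\mathbf v,\qquad\mathbf x\in X,\qquad\mathbf e\in\mathbb Z^r,\qquad\|\mathbf e-(\mathbf v-C\mathbf l)\|_\infty\le\rho.$$

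This is an $N$-fold program with the same $r$, $s$, and $\Delta$. Indeed, append $r$ variables to every brick, with an identity matrix in the linking rows and zeros in the local rows, and fix them to zero outside the first brick.

The point $(\mathbf x_0,\mathbf v-C\mathbf x_0)$ is feasible. By Proposition 2, we obtain $F(\mathbf v)$ and a minimizer in time $(rs\Delta)^{O(r^2s+rs^2)}\,n\log n\log(nU)$.

*Total time.* By Lemma 10, we may apply Lemma 16 with $\kappa=\Delta(2s\Delta+1)^s$. Here $(2r\kappa)^{O(r^2)}=(rs\Delta)^{O(r^2s)}$, and $\ell$ is polynomial in $r$, $s$, and $L$. So we make $(rs\Delta)^{O(r^2s)}\log(nU)$ evaluations and spend additional time $(rs\Delta)^{O(r^2s)}L^{O(1)}$. ∎

### 4.3 Large Coefficients and Low-Dimensional Objectives

*Proof of Theorem 4.* We first write $E_1=WD$, where $D\in\mathbb Z^{d\times t}$ has entries bounded by $\Delta$.

If $d=t$, take $D=I$ and $W=E_1$. Otherwise $d=r+k$. Let $J$ be the set of the $k$ exceptional columns. The first $r$ rows of $D$ are those of $E_1$ with the columns in $J$ set to zero. Its other $k$ rows are the unit vectors indexed by $J$. Then $E_1=WD$ for $W=(I\ \ (E_1)_J)$.

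The linking equations now read $W\sum_iD\mathbf x^i=\mathbf b^0$. Hence (IP) is the instance of (CIP) with linking block $D$ in which $\varphi$ is the indicator of $\{\mathbf v\in\mathbb R^d\mid W\mathbf v=\mathbf b^0\}$.

The oracle for $\varphi$ takes $O(rd)$ operations. If all equations hold, it returns the value $0$ and the subgradient $\mathbf 0$. Otherwise it returns a violated row of $W$ with the appropriate sign. Now apply Theorem 3 with $d$ in place of $r$. ∎

*Proof of Corollary 5.* Apply Theorem 3 with $N=n$ and $s=t=1$. Let $E_1^i$ be the $i$-th column of $C$, and let every local equation be $0=0$. ∎

**Remark 17.** The proof of Theorem 4 uses only a factorization $E_1^i=WD^i$ with small matrices $D^i$, and it allows the blocks $E_2^i$ to differ. It therefore also covers non-uniform linking blocks whose entries come from a set of $m$ arbitrary integers. Stacking one $0/1$ matrix for each of these integers gives $d=rm$.

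The reduction also treats the $N$-fold solver as a black box. For linear $f$, one can split each slack into two nonnegative variables and use [16]. This gives Theorem 3 with parameter factor $(rs\Delta)^{O(r^2s+s^2)}$, times $n\cdot(L\log n)^{O(1)}$.

## 5 Outlook

We have shown that convex linking, and with it large coefficients in the linking block, can be handled with a singly exponential parameter factor. Three questions remain open.

First, Algorithm 1 makes $(2r\kappa)^{O(r^2)}\log\rho$ evaluations. Do $(2r\kappa)^{O(r)}\log\rho$ suffice? For a fixed number of equations and no blocks, Chen, Mao, and Zhang [4] recently made the exponent of $\Delta$ linear in the number of equations. A positive answer would let similar progress on $N$-fold programs carry over to (CIP).

Second, we compute prices from the values of $f$. Can the same running time be reached when $f$ and $\varphi$ are accessible only through comparisons?

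Third, Algorithm 1 can be run with any modulus, and a small one turns it into a heuristic. The experiments in [1] found that step norms far below the theoretical bound already give optimal solutions. We have not implemented our algorithm, and it would be interesting to learn whether $q$ behaves in the same way.
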